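# When Does the After Kernel Reproduce the Trained Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

The after kernel of a neural network is its tangent kernel at the end of training. Several experimental studies report that regression with this kernel, on the original training set, predicts about as well as the network. Whether this must happen for nonlinear networks trained on the square loss without weight decay has remained open. We show that it need not. On a two-cluster problem, gradient descent from a small random initialization produces a two-layer ReLU network with bounded norm and test risk $O(n^{-2})$, while no after-kernel machine does appreciably better than predicting zero. We also determine the extent of this failure. At stationary points of bounded norm, the worst-case squared distance between the two predictors is $\min\{1,d/n\}$ up to logarithms, for $n$ samples in dimension $d$. Whitening the inputs removes the polynomial dependence on $d$. For smooth activations, the squared distance is $\tilde O(1/n)$ at every fixed depth, independently of width and dimension.

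## 1 Introduction

Kernels give some of the few explicit descriptions of what a trained network predicts. In the infinite-width regime of Jacot, Gabriel and Hongler [7], training amounts to regression with the tangent kernel at initialization. When the network learns features, this kernel moves. Domingos [3] accounts for the motion by integrating the kernel along the optimization path.

A simpler proposal keeps only the endpoint. For trained parameters $\Theta$ and training data $(x_i,y_i)_{i\le n}$, one forms

$$K_\Theta(x,x')=\langle\nabla_\Theta f(x,\Theta),\nabla_\Theta f(x',\Theta)\rangle,\qquad \hat f_\lambda(x)=K_\Theta(x,X)\big(K_\Theta(X,X)+n\lambda I\big)^{-1}y .$$

Long [10] named $K_\Theta$ the *after kernel*. Experiments show that predictors built from it often match or outperform the network [5, 10, 14]. Atanasov, Bordelon and Pehlevan [1] asked whether a feature-learning network can be a kernel machine with its final kernel. They derived this for linear networks, observed it in nonlinear networks with small initialization and whitened data, and found that anisotropic data weaken it.

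Exact equivalence is known when training enforces a norm-stationarity condition. For homogeneous networks, this occurs with weight decay (see [8]) and in the long-time limit of exponential-type losses [11]. In the latter result, nonsmooth networks require a suitable choice of subgradients. The unregularized square loss supplies no such condition: Vardi and Shamir [17] showed that even a single ReLU neuron can miss the minimum-norm solution. That fact does not decide whether the two predictors agree on new samples from the training distribution. Standard kernel bounds do not decide it either, because the kernel was learned from the labels it is then asked to fit.

The closest work on this dependence is by Foster, Sekhari and Sridharan [6]. They proved dimension-free uniform convergence of gradients for smooth models, and a dimension-dependent lower bound for a single ReLU. Their lower bound is a supremum over parameters. It does not say that training reaches the bad parameters, or that a predictor fails there.

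We answer the question through the following results.

- Gradient descent, with both layers trained and a constant step size, can produce an accurate ReLU network whose after kernel fails for every choice of coefficients on the training points.
- For two-layer ReLU networks of bounded norm, we obtain the worst-case discrepancy up to logarithms. Gradient descent attains the lower bound.
- We prove agreement for smooth activations at any fixed depth, and for two-layer ReLU networks with whitened inputs.
- For smooth networks under gradient flow, agreement holds at most times on a logarithmic scale, without any convergence assumption.

Section 2 fixes notation. Section 3 contains the main theorems, Section 4 develops their consequences, and Section 5 concludes. The appendix proves the complexity estimates and analyzes the training trajectory.

## 2 Preliminaries

### 2.1 Networks and training

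The training set consists of $n\ge2$ independent samples from a distribution with $x\in\mathbb R^d$, $\|x\|\le2$ and $|y|\le1$. A network with $H$ hidden layers of arbitrary widths is given by

$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}),\qquad f(x,\Theta)=\langle a,h_H\rangle .$$

Here $\Theta=(W_1,\dots,W_H,a)$ carries the Euclidean norm. We call $\sigma$ *smooth* if $\sigma(0)=0$ and $\sigma'$ is bounded and Lipschitz. Examples are tanh, GELU and SiLU. For ReLU, gradients use $\sigma'(0)=0$; Section 4.3 shows that the counterexample does not rely on this convention.

The training loss and the test risk are

$$L(\Theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i,\Theta)-y_i\big)^2,\qquad \mathcal R(g)=\mathbb E\,(g(x)-y)^2 .$$

Gradient descent is $\Theta_{t+1}=\Theta_t-\eta\nabla L(\Theta_t)$. We write $\hat{\mathbb E}$ for the average over the training set.

### 2.2 After kernel and tangent class

**Definition 2.1.** An *after-kernel machine* is a function $\sum_ic_iK_\Theta(x_i,\cdot)$ with arbitrary real coefficients. The ridge predictor $\hat f_\lambda$ is one example, with the pseudoinverse used at $\lambda=0$. Its *discrepancy* is

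$$\mathcal D_\lambda(\Theta)=\mathbb E_x\big(\hat f_\lambda(x)-f(x,\Theta)\big)^2 .$$

We call $\lambda\ge0$ *admissible* if $\|\nabla L(\Theta)\|\le\lambda\|\Theta\|$. At a stationary point, every $\lambda\ge0$ is admissible.

**Definition 2.2.** For $R\ge1$, the *tangent class* is

$$\mathcal T_R=\big\{x\mapsto\langle\nabla_\Theta f(x,\Theta),U\rangle:\ \|\Theta\|\le R,\ \|U\|\le2R\big\}.$$

### 2.3 Rademacher complexity

For independent uniform signs $\xi_i$, put $\hat{\mathfrak R}(\mathcal G)=\mathbb E_\xi\sup_{g\in\mathcal G}|\frac1n\sum_i\xi_ig(x_i)|$. Let $\mathfrak R_n(\mathcal G)$ be its supremum over all samples. The contraction principle [9] gives

$$\hat{\mathfrak R}(\chi\circ\mathcal G)\le2\operatorname{Lip}(\chi)\,\hat{\mathfrak R}(\mathcal G)+|\chi(0)|/\sqrt n. \tag{1}$$

We use the following consequence of [15, Theorem 1] for the square loss.

**Lemma 2.1** (Srebro, Sridharan and Tewari). *Suppose the labels and all functions in $\mathcal G$ are bounded by $b$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

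$$\mathbb E(g-y)^2\le2\hat{\mathbb E}(g-y)^2+C\Big(\mathfrak R_n(\mathcal G)^2\log^3n+\frac{b^2\log(2/\delta)}n\Big).$$

## 3 Main Results

The argument has three parts.

- The difference between the two predictors is a tangent function that is small on the training set (Proposition 3.1).
- It is also small on new inputs when the tangent class has small complexity (Theorems 3.1 and 3.2).
- For ReLU networks in high dimension, gradient descent can make it large on new inputs (Theorem 3.3).

### 3.1 The discrepancy as a tangent function

**Proposition 3.1.** *If $\|\Theta\|\le R$ and $\lambda$ is admissible, then $g=f(\cdot,\Theta)-\hat f_\lambda$ belongs to $\mathcal T_R$ and $\hat{\mathbb E}g^2\le\lambda\|\Theta\|^2$.*

*Proof.* Put $\phi(x)=\nabla_\Theta f(x,\Theta)$, $G=\hat{\mathbb E}\phi\phi^\top$ and $U_0=(0,\dots,0,a)$. Then $f=\langle\phi,U_0\rangle$ and $\nabla L=GU_0-\hat{\mathbb E}[y\phi]$. For $\lambda>0$, the ridge predictor has weight vector $(G+\lambda I)^{-1}\hat{\mathbb E}[y\phi]$. Hence

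$$g=\langle\phi,V\rangle,\qquad V=(G+\lambda I)^{-1}(\lambda U_0+\nabla L).$$

Admissibility gives $\|\lambda U_0+\nabla L\|\le2\lambda\|\Theta\|$, so $\|V\|\le2\|\Theta\|$. Since $s/(s+\lambda)^2\le1/(4\lambda)$ for $s\ge0$, we also have $V^\top GV\le\lambda\|\Theta\|^2$.

If $\lambda=0$, then $\nabla L=0$, and $V$ is the projection of $U_0$ onto $\ker G$. Both claims follow. ∎

### 3.2 Agreement for smooth activations

**Theorem 3.1.** *Let $\sigma$ be smooth. There are constants $\kappa=\kappa(H)$ and $C=C(H,\sigma)$ such that, with probability at least $1-\delta$,*

$$\mathcal D_\lambda(\Theta)\le2\lambda\|\Theta\|^2+CR^\kappa\,\frac{\log^3n+\log(2/\delta)}n$$

*for all $\|\Theta\|\le R$ and all admissible $\lambda$.*

*Proof.* By Lemma A.1(i), both $\sup_{g\in\mathcal T_R}\|g\|_\infty$ and $\sqrt n\,\mathfrak R_n(\mathcal T_R)$ are bounded by a polynomial in $R$. Apply Lemma 2.1 to $\mathcal T_R$ with all labels equal to zero, and then use Proposition 3.1. ∎

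At a stationary point of bounded norm, ridgeless regression therefore reproduces the network up to $\tilde O(1/n)$. The labels may be noisy and the training algorithm is arbitrary.

### 3.3 Agreement for ReLU networks

**Theorem 3.2.** *Let $H=1$ and let $\sigma$ be ReLU. There is an absolute constant $C$ such that each statement below holds with probability at least $1-\delta$, for all $\|\Theta\|\le R$ and all admissible $\lambda$.*

*(i) For every distribution,*

$$\mathcal D_\lambda(\Theta)\le2\lambda\|\Theta\|^2+CR^4\,\frac{d\log^4n+\log(2/\delta)}n .$$

*(ii) If the inputs are whitened, in the sense that $\mathbb Exx^\top\preceq(4/d)I$, then*

$$\mathbb E_x|\hat f_\lambda(x)-f(x,\Theta)|\le\sqrt\lambda\,\|\Theta\|+CR^2\sqrt{\frac{\log(nd/\delta)}n}.$$

*Proof.* Let $\hat\Sigma=\hat{\mathbb E}xx^\top$. Part (i) follows as in Theorem 3.1, using Lemma A.1(ii) and $\|\hat\Sigma\|\le4$.

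For (ii), the matrix Chernoff bound [16, Theorem 5.1.1] gives $\mathbb E\|\hat\Sigma\|\le8/d+4(\log d)/n$. Lemma A.1(ii) and Jensen's inequality then give

$$\mathbb E\,\hat{\mathfrak R}(\mathcal T_R)\le CR^2\sqrt{\log(nd)/n}.$$

Functions in $\mathcal T_R$ are bounded by $4R^2$. Symmetrization, (1) and the bounded differences inequality imply that, with probability at least $1-\delta$,

$$\sup_{g\in\mathcal T_R}\big(\mathbb E|g|-\hat{\mathbb E}|g|\big)\le CR^2\sqrt{\log(nd/\delta)/n}.$$

For $g=f-\hat f_\lambda$, Proposition 3.1 gives $\hat{\mathbb E}|g|\le\sqrt\lambda\|\Theta\|$. ∎

### 3.4 Failure under gradient descent

Fix $\varepsilon\in(0,1/8]$ and $\gamma>0$. Denote the standard basis of $\mathbb R^d$ by $e,e',e_1,\dots,e_{d-2}$, and set

$$A=\varepsilon(e+e'),\qquad B_k=e+e_k .$$

With probability $1/2$, a sample is $(A,1)$. Otherwise it is $(B_k,-\gamma)$, with $k$ uniform. The second cluster thus has a common direction $e$ and an irrelevant one-hot feature. The zero predictor has risk $(1+\gamma^2)/2$.

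Consider a two-layer ReLU network of width $m$. Write its output weights as $a_j/\sqrt m$ and its hidden weights as $w_j/\sqrt m$, so that

$$f(x,\Theta)=\frac1m\sum_{j=1}^ma_j\sigma(\langle w_j,x\rangle).$$

All weights are initialized independently. The $a_j$ have a symmetric law with $1\le|a_j|\le2$, and $w_j\sim\mathcal N(0,\alpha^2I)$. Both layers are trained.

**Theorem 3.3.** *There are constants $c,C>0$, depending only on $\varepsilon$, with the following property. Suppose $n\le(d-2)/2$ and*

$$0<\eta,\gamma\le c,\qquad \eta\gamma\le\frac cn,\qquad 0<\alpha\sqrt{2\log(2md/\delta)}\le\zeta:=c\min\Big\{\frac1{\sqrt d},\frac{\eta\gamma}n\Big\}. \tag{2}$$

*With probability at least $1-\delta-2e^{-n/32}-e^{-m/32}$, gradient descent converges to a point $\Theta_\infty$ such that:*

1. *$\nabla L(\Theta_\infty)=0$, $\|\Theta_\infty\|\le C$ and $\mathcal R(f(\cdot,\Theta_\infty))\le(\gamma+C/n)^2$;*
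2. *every after-kernel machine $g$ satisfies $\mathcal R(g)\ge\dfrac1{2(1+32\varepsilon^2)}$;*
3. *ridgeless regression satisfies $\mathcal R(\hat f_0)\ge\dfrac1{64\varepsilon^2}$.*

The choice $\eta=c$ and $\gamma=c/n$ gives a constant step size and network risk $O(n^{-2})$.

*Proof.* Let $p$ be the fraction of training inputs equal to $A$, and let $S$ be the set of indices $k$ for which $B_k$ was sampled. Call neuron $j$ *live* if $a_j>0$ and $\langle w_j,A\rangle>0$ at initialization. Let $J$ be the set of live neurons.

Each neuron is live with probability $1/4$. Each sample adds a new index to $S$ with conditional probability at least $1/4$. Hoeffding's inequality and a Gaussian union bound show that, with the stated probability,

$$p\ge\tfrac14,\qquad |S|\ge n/8,\qquad |J|\ge m/8,\qquad \max_j\|w_j(0)\|_\infty\le\zeta. \tag{3}$$

Lemma A.2 describes the limit on this event. It gives bounded norm, $f(A)=1$, and $|f(B_k)|\le C/n$ for every $k$. It also shows that every neuron is inactive at $B_k$ for $k\in S$. The loss gradient therefore vanishes, which proves claim 1.

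Write $K=K_{\Theta_\infty}$ and $g_j(x)=\mathbf 1\{\langle w_j,x\rangle>0\}$. Then

$$K(x,x')=\frac1m\sum_jg_j(x)g_j(x')\big[a_j^2\langle x,x'\rangle+\langle w_j,x\rangle\langle w_j,x'\rangle\big].$$

Since $K(B_k,\cdot)=0$ for $k\in S$, every after-kernel machine has the form $g=sK(A,\cdot)/K(A,A)$ for some $s\in\mathbb R$.

By Lemma A.2, exactly the live neurons are active at $A$. They satisfy $\|w_j\|\le a_j$, and they are all active at $B_k$ for $k\notin S$. With $Q=\frac1m\sum_{j\in J}a_j^2$, we obtain

$$0<K(A,A)\le4\varepsilon^2Q,\qquad K(A,B_k)\ge\varepsilon Q\quad(k\notin S). \tag{4}$$

The unsampled points $B_k$ have total probability at least $1/4$. For $s\ge0$, it follows that

$$\mathcal R(g)\ge\frac12(1-s)^2+\frac14\Big(\frac s{4\varepsilon}\Big)^2\ge\frac1{2(1+32\varepsilon^2)}.$$

For $s<0$, the point $A$ alone contributes more than $1/2$. Finally, ridgeless regression has $s=1$. ∎

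Three effects combine to produce the failure.

- *Small offsets.* Fitting $A$ raises the preactivations on the whole second cluster. The network corrects this mainly through the common direction $e$, but each sampled index also receives a small negative weight.
- *Different gates on training and test inputs.* The correction stops once the sampled points are inactive. The unsampled points remain active, with preactivations of order $1/n$.
- *Amplification by differentiation.* These preactivations barely affect the network output. They change its gradient by a constant amount, and the kernel machine inherits that change.

## 4 Implications of the After-Kernel Theory

### 4.1 The sharp dependence on dimension

**Corollary 4.1.** *There are absolute constants $R,c_0,n_0>0$ with the following property. For all $n,d,m\ge n_0$, one can choose a distribution, a step size and an initialization scale so that, with probability at least $0.9$, gradient descent on the two-layer ReLU network converges to a stationary point satisfying*

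$$\|\Theta_\infty\|\le R,\qquad \inf_{\lambda\ge0}\mathcal D_\lambda(\Theta_\infty)\ge c_0\min\{1,d/n\}.$$

*Proof.* Take $\varepsilon=1/8$, $\eta=c$, $\gamma=c/d$ and $\delta=0.01$, with $\alpha$ sufficiently small.

Suppose first that $n\le(d-2)/2$. Theorem 3.3 gives $\mathcal R(\hat f_\lambda)\ge1/3$ and, for large $n_0$, $\mathcal R(f)\le1/100$. The triangle inequality in $L^2$ gives $\mathcal D_\lambda\ge1/5$.

Otherwise, draw from the same distribution with probability $q=(d-2)/(4n)$, and return $(0,0)$ with the remaining probability. The number $n'$ of nonzero samples lies in $[(d-2)/8,(d-2)/2]$ except with probability exponentially small in $d$. Zero samples contribute neither gradients nor kernel features. Conditionally on $n'$, training is therefore gradient descent on $n'$ samples with step size $\eta n'/n$. The first case applies and gives $\mathcal D_\lambda\ge q/5$. ∎

At any stationary point with $\|\Theta\|\le R$, Proposition 3.1 also gives $\mathcal D_0\le16R^4$. Together with Theorem 3.2(i), this identifies the worst-case discrepancy as $\min\{1,d/n\}$ up to logarithms.

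### 4.2 Agreement along gradient flow

For smooth networks, the trajectory itself supplies the control of norm and gradient that Theorem 3.1 needs.

**Corollary 4.2.** *Let $\sigma$ be smooth, and let $\dot\Theta_t=-\nabla L(\Theta_t)$ with $\|\Theta_0\|\le R_0$. Put $\lambda_t=\|\nabla L(\Theta_t)\|/\|\Theta_t\|$, with $0/0=0$. For each $T\ge1$, with probability at least $1-\delta$,*

$$\int_1^T\mathcal D_{\lambda_t}(\Theta_t)\,\frac{dt}t\le C+C\,T^{\kappa/2}\log T\;\frac{\log^3n+\log(2/\delta)}n,$$

*where $C$ depends only on $H$, $\sigma$ and $R_0$.*

*Proof.* Put $v_t=\|\nabla L(\Theta_t)\|$ and $L_0=L(\Theta_0)\le C$. Then $\int_0^\infty v_t^2\,dt\le L_0$. Consequently $\|\Theta_t\|\le R_0+\int_0^tv_s\,ds\le C\sqrt T$ for $t\le T$. The Cauchy–Schwarz and Hardy inequalities give

$$\int_1^T\lambda_t\|\Theta_t\|^2\,\frac{dt}t\le R_0\int_1^T\frac{v_t}t\,dt+\int_0^\infty\frac{v_t}t\int_0^tv_s\,ds\,dt\le R_0\sqrt{L_0}+2L_0 .$$

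Apply Theorem 3.1 with $R=C\sqrt T$ and integrate. ∎

For $T=n^{1/\kappa}$ and $\delta=1/n$, the integral is bounded by a constant. The times at which the discrepancy exceeds $\theta$ therefore have logarithmic measure $O(1/\theta)$, out of a total of $(\log n)/\kappa$.

### 4.3 The role of nondifferentiability

The failure in Theorem 3.3 does not come from evaluating a derivative at the ReLU kink.

**Proposition 4.1.** *In Theorem 3.3, suppose the initial $a_j$ have a density. Almost surely on the event (3), the training preactivations are bounded away from zero over the whole trajectory. In the limit, no preactivation vanishes on the support of the distribution.*

*Proof.* Fix the training set. The update map has finitely many polynomial branches, one for each pattern of gates. At $\Theta=0$, the Jacobian of each branch differs from the identity by at most $\sqrt2\eta<1$ in norm. Its determinant is thus a nonzero polynomial, so preimages of null sets are null. Every iterate therefore has a density, and almost surely no preactivation vanishes at a finite time.

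By Lemma A.2, it remains to exclude $\lim_t\langle w_j(t),B_k\rangle=0$ for $j\in J$ and $k\in S$. Fix $J$, $j$, $k$ and a time $t$. Consider the recursion from $\Theta_t$ in which the neurons of $J$ are active only at $A$ and all other neurons are inactive. This recursion neither uses nor changes the coordinate $\langle w_j,e_k\rangle$. Where the limit exists, it equals that coordinate plus a function of the others. By Fubini's theorem, it vanishes only on a null set. The actual trajectory eventually follows such a recursion, and a countable union completes the proof. ∎

Thus $\Theta_\infty$ is a local minimum at which the loss is smooth. Moreover, smoothing ReLU on a sufficiently short interval around zero changes neither the trajectory nor the after kernel on the support. The constant in Theorem 3.1 must therefore depend on the Lipschitz constant of $\sigma'$.

### 4.4 Classification and data reuse

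In Theorem 3.3, thresholding the network at $1/2$ gives zero classification error for large $n$. Now consider any classifier $\operatorname{sign}(g+b)$, where $g$ is an after-kernel machine and $b$ is an intercept. If it classifies the training set correctly, then (4) shows that it misclassifies every unsampled $B_k$. Its test error is at least $\frac12(1-\frac n{d-2})$. This includes the hard-margin support vector machine.

Cross-validating only the kernel stage does not reveal the problem. With the kernel held fixed, ridgeless regression predicts $1$ on a left-out copy of $A$ and $0$ on a left-out $B_k$. For $n\ge8$, its leave-one-out error is therefore at most $\gamma^2$.

An independent sample repairs the failure. For fixed $\Theta_\infty$, the tangent functions with $\|U\|\le\|\Theta_\infty\|$ have Rademacher complexity $O(n^{-1/2})$ and include the network. By Lemma 2.1, least squares over this class on $n$ fresh samples has risk $O(\gamma^2)+\tilde O(1/n)$.

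## 5 Conclusion

A trained network need not be close to any kernel machine built from its after kernel and training points, even when its norm is bounded and its test risk is tiny. For two-layer ReLU networks of bounded norm, a guarantee of agreement requires a sample size proportional to the dimension, up to logarithms. Smooth activations or whitened inputs remove this requirement.

The positive bounds depend on the parameter norm and become vacuous when it is large. The counterexample uses a constructed distribution, and one training cluster ends up inactive, with an arbitrarily small residual $\gamma$. The sharp rate for deeper ReLU networks remains open.

## Appendix A. Lemmas

The first lemma adapts the layer peeling of Neyshabur, Tomioka and Srebro [12] to directional derivatives. Related bounds for gradients appear in [6].

**Lemma A.1.**

*(i) For smooth $\sigma$, there is a polynomial $P$, depending only on $H$ and $\sigma$ and with degree depending only on $H$, such that functions in $\mathcal T_R$ are bounded by $P(R)$ and $\mathfrak R_n(\mathcal T_R)\le P(R)/\sqrt n$.*

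*(ii) For two-layer ReLU networks, functions in $\mathcal T_R$ are bounded by $4R^2$, and*

$$\hat{\mathfrak R}(\mathcal T_R)\le CR^2\sqrt{\frac{1+\|\hat\Sigma\|\min\{n,d\log n\}}n}.$$

*Proof.* (i) We allow $P$ to change from line to line. For $U=(U_1,\dots,U_H,u)$, the directional derivatives satisfy $\dot h_0=0$ and

$$\dot h_l=\sigma'(W_lh_{l-1})\odot(U_lh_{l-1}+W_l\dot h_{l-1}).$$

Put $q_l=(h_l,\dot h_l)$. By induction, $\|q_l\|\le P(R)$. Define

$$Z_l=\mathbb E_\xi\sup_{\Theta,U}\Big\|\frac1n\sum_i\xi_iq_l(x_i)\Big\|,\qquad\text{so that } Z_0\le2/\sqrt n .$$

Write $\sigma(z)=z\psi(z)$, where $\psi(z)=\int_0^1\sigma'(sz)\,ds$ is bounded and Lipschitz. Let $w_j$ and $v_j$ be the rows of $W_l$ and $U_l$, and put $s_j^2=\|w_j\|^2+\|v_j\|^2$. Both coordinates of $q_l$ belonging to row $j$ have the form

$$s_j\,\chi(\langle w_j,h_{l-1}\rangle)\,\langle\nu,q_{l-1}\rangle,\qquad\chi\in\{\psi,\sigma'\},\quad\|\nu\|\le1 .$$

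Since $\sum_js_j^2\le5R^2$,

$$Z_l\le\sqrt5R\sum_{\chi\in\{\psi,\sigma'\}}\hat{\mathfrak R}\big(\{\chi(\langle w,h_{l-1}\rangle)\langle\nu,q_{l-1}\rangle\}\big),$$

where the class ranges over $\Theta$, $U$, $\|w\|\le R$ and $\|\nu\|\le1$. Both factors are bounded by $P(R)$. The identity $4st=(s+t)^2-(s-t)^2$ and (1) give $Z_l\le P(R)(Z_{l-1}+n^{-1/2})$. The tangent function is $\langle(u,a),q_H\rangle$, which proves (i).

(ii) In the unscaled parameters of Section 2.1, a tangent function is

$$\sum_j\mathbf 1\{\langle w_j,x\rangle>0\}\,\langle a_jv_j+u_jw_j,x\rangle,\qquad\sum_j\|a_jv_j+u_jw_j\|\le\|\Theta\|\|U\|\le2R^2 .$$

This gives the uniform bound. It also gives $\hat{\mathfrak R}(\mathcal T_R)\le2R^2\,\mathbb E\max_gX_g$, where $X_g=\|\frac1n\sum_i\xi_ig_ix_i\|$ and $g$ ranges over the gate patterns of one neuron. By Sauer's lemma, there are at most $\min\{2^n,(n+1)^d\}$ patterns.

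Each $X_g$ has mean at most $2/\sqrt n$. As a function of $\xi$, it is convex with Lipschitz constant $\ell=(\|\hat\Sigma\|/n)^{1/2}$. Convex concentration [2, Theorem 6.10] gives $\mathbb P(X_g>\mathbb EX_g+s)\le e^{-s^2/(8\ell^2)}$. Take a union bound over $g$ and integrate. ∎

The second lemma follows the training trajectory. It uses the balance between layers studied by Du, Hu and Lee [4], and a count of corrections in the spirit of the perceptron argument [13]. As in [17], training points that eventually become inactive leave a lasting contribution to the weights. A neuron is *active* at $x$ if $\langle w_j,x\rangle>0$.

**Lemma A.2.** *In the setting of Section 3.4, assume (2) and (3), with $c=c(\varepsilon)$ sufficiently small. Then gradient descent converges, and $f(A)=1$ in the limit. Moreover:*

*(a) From time $2$ onward, every neuron outside $J$ is constant and inactive at all training inputs. It satisfies $|a_j|+\|w_j\|\le C$, and its preactivations on the support are at most $2\zeta$.*

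*(b) Every live neuron is eventually inactive at all $B_k$ with $k\in S$. In the limit,*

$$\|w_j\|\le a_j\le C,\qquad\langle w_j,A\rangle>0,\qquad\langle w_j,B_k\rangle\le0\ \ (k\in S),\qquad0<\langle w_j,B_k\rangle\le\frac Cn\ \ (k\notin S).$$

*Proof.* The constants $s_0,c_1,\tau_*,a_*,C$ below depend only on $\varepsilon$, and $c$ is chosen last. We write $\Delta$ for a one-step increment.

Let $\pi_k$ be the fraction of training inputs equal to $B_k$. Put $r_t=1-f_t(A)$ and $\rho_{k,t}=\gamma+f_t(B_k)$. The updates are

$$\Delta w_j=\eta a_jF_j,\qquad\Delta a_j=\eta\langle w_j,F_j\rangle,\qquad F_j=p\,r_tg_j(A)A-\sum_{k\in S}\pi_k\rho_{k,t}g_j(B_k)B_k .$$

The inner products are $\|A\|^2=2\varepsilon^2$, $\langle A,B_k\rangle=\varepsilon$ and $\langle B_k,B_l\rangle=1+\mathbf 1\{k=l\}$. Initially, $\|w_j\|\le c$ and all preactivations on the support have absolute value at most $2\zeta$. In particular, $\gamma/2\le\rho_{k,0}\le2\gamma$.

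As long as $|a_j|\le3$ and $|f|\le1$, the weights move by $O(\eta)$ per step and $|f_t|=O(\zeta+\eta t)$ on the support. We can therefore choose $s_0>0$ so that, for $t\le t_0:=\lfloor s_0/\eta\rfloor$, the signs of the $a_j$ are unchanged and

$$\tfrac12\le|a_j|\le3,\qquad\|w_j\|\le\tfrac12,\qquad\tfrac12\le r_t\le2,\qquad|\rho_{k,t}|\le\varepsilon^2/32 . \tag{5}$$

**Step 1: neurons outside $J$.** A neuron that is inactive at every training input never moves again. Three other cases can occur.

- Suppose $a_j>0$ and the neuron is initially inactive at $A$ but active at a sampled $B_k$. The first step lowers its preactivation at $A$. It lowers the preactivation at every $B_l$ by at least $\eta\gamma/(2n)>2\zeta$. The neuron is then inactive on the whole support.
- Suppose $a_j<0$ and the neuron is initially inactive at $A$ but active at a sampled $B_k$. The first step raises its preactivation at $A$ by at least $\varepsilon\eta\gamma/(2n)>2\zeta$. At time $1$, it is active at $A$ and all its preactivations are $O(\eta\gamma)$.
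- Suppose $a_j<0$ and, at time $0$ or $1$, the neuron is active at $A$ with all preactivations $O(\eta\gamma)$. By (5), the next step lowers every preactivation on the support by at least $\frac\eta2(\varepsilon^2/4-\varepsilon^2/16)$. The neuron is then inactive on the whole support.

This proves (a). It also shows that negative neurons contribute only $O(\eta\gamma)$ to the training predictions at times $0$ and $1$. Hence $\rho_{k,t}\ge\gamma/2$ for $k\in S$ whenever the live output weights are positive.

**Step 2: the initial phase.** For $j\in J$, summing the updates gives

$$w_j(t)=w_j(0)+b_jA-\sum_{k\in S}\mu_{jk}B_k,\qquad\Delta b_j=\eta a_jp\,r_tg_j(A),\qquad\Delta\mu_{jk}=\eta a_j\pi_k\rho_{k,t}g_j(B_k).$$

Set $\mu_{jk}=0$ for $k\notin S$, and define $M_j=\sum_k\mu_{jk}$ and $u_j=\varepsilon b_j-M_j$. Then

$$|\langle w_j,A\rangle-\varepsilon(\varepsilon b_j+u_j)|\le2\zeta,\qquad|\langle w_j,B_k\rangle-(u_j-\mu_{jk})|\le2\zeta . \tag{6}$$

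While $t\le t_0$ and the neuron is active at $A$, (5) gives $\Delta b_j\ge\eta/16$ and $0\le\Delta M_j\le\varepsilon\Delta b_j/4$. By induction and (6), every live neuron is active at $A$ throughout this phase, and

$$\langle w_j,B_k\rangle\ge\varepsilon b_j/2-2\zeta\ge\varepsilon\eta t/64\qquad(1\le t\le t_0).$$

Since $|J|\ge m/8$, we have $\rho_{k,t}\ge\varepsilon\eta t/1024$ for $k\in S$ and $2\le t\le t_0$. Summing, and using $\pi_k\ge1/n$, gives a constant $c_1>0$ with

$$b_j(t_0)\ge c_1,\qquad\mu_{jk}(t_0)\ge c_1/n\qquad(j\in J,\ k\in S). \tag{7}$$

**Step 3: bounds for all time.** Define

$$\tau_t=\eta p\sum_{s<t}r_s,\qquad\tau_*=256/\varepsilon^2,\qquad a_*=2e^{\tau_*},\qquad\bar M=\frac1m\sum_{j\in J}M_j .$$

We claim that every live neuron stays active at $A$, and that

$$r_t\ge0,\qquad\tau_t\le\tau_*,\qquad\tfrac12\le a_j\le a_*,\qquad\|w_j\|\le a_j,\qquad u_j\ge-\varepsilon b_j/2 . \tag{8}$$

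These statements hold through time $t_0$. Suppose they hold through time $t\ge t_0$. Then $b_j$ and $\mu_{jk}$ are nondecreasing through time $t+1$. Each step so far, including the next one, changes $a_j$ and $w_j$ by at most $C\eta$. In particular, $\frac14\le a_j(t+1)\le2a_*$.

*The bound on $u_j$.* If neuron $j$ is inactive at every sampled $B_k$, then $u_j$ does not decrease. Otherwise (6) gives $u_j(t)\ge-2\zeta$, so $u_j(t+1)\ge-C\eta\ge-\varepsilon c_1/2$. In both cases the last inequality of (8) persists. By (6) and (7), $z_j:=\langle w_j,A\rangle$ satisfies

$$z_j(t+1)\ge\varepsilon^2b_j(t+1)/4>0 .$$

*The residual.* We have $\Delta z_j=2\varepsilon^2a_j\Delta\tau-\varepsilon\Delta M_j$. Since $\rho_{k,t}\ge0$, we also have $\Delta a_j\le z_j\Delta\tau$. Average the identity $\Delta(a_jz_j)=a_j(t+1)\Delta z_j+z_j(t)\Delta a_j$ over the live neurons to obtain

$$r_t-r_{t+1}\le C\Delta\tau-\frac\varepsilon4\Delta\bar M . \tag{9}$$

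As $\Delta\tau\le\eta r_t$, this gives $r_{t+1}\ge0$.

*The upper bounds.* Since $b_j(t+1)\ge\tau_{t+1}/2$,

$$1\ge f_{t+1}(A)\ge\frac18\cdot\frac14\cdot\frac{\varepsilon^2}4\cdot\frac{\tau_{t+1}}2 .$$

Thus $\tau_{t+1}\le\tau_*$. Every step so far satisfies $\Delta a_j\le z_j\Delta\tau\le a_j\Delta\tau$, so $a_j(t+1)\le a_*$.

*The balance between layers.* We now have $b_j\le a_*\tau_*$ and $M_j\le\frac32\varepsilon b_j$ at time $t+1$. Hence

$$\sum_{s\le t}\|\Delta w_j(s)\|\le\|A\|b_j+\sqrt2M_j\le C . \tag{10}$$

The updates give $\Delta(a_j^2-\|w_j\|^2)=(\Delta a_j)^2-\|\Delta w_j\|^2$. Each $\|\Delta w_j\|$ is at most $C\eta$, so (10) yields

$$a_j(t+1)^2-\|w_j(t+1)\|^2\ge1-c^2-C\eta\ge\tfrac14 .$$

Since $a_j(t+1)>0$, this completes the induction.

**Step 4: convergence.** By (8), $|\Delta a_j|\le\|\Delta w_j\|$. Thus (10) implies convergence of all parameters. The residuals $r_t$ are nonnegative and summable, so $f_t(A)\to1$. The bound $z_j\ge\varepsilon^2c_1/4$ passes to the limit.

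Whenever a live neuron is active at a sampled $B_k$, its $M_j$ increases by at least $\eta\gamma/(4n)$. Since $M_j$ is bounded, this happens only finitely often. Therefore $\langle w_j,B_k\rangle\le0$ for all $k\in S$, at all large times and in the limit.

**Step 5: the unsampled points.** Fix $j\in J$, and let $t$ be the last time at which this neuron is active at a sampled $B_k$. Step 2 shows that $t\ge t_0$. By (6) and (7),

$$u_j(t)\ge c_1/n-2\zeta .$$

We must show that the final correction does not remove this margin. For a convergent quantity $X$, write $[X]=X(\infty)-X(t)$. Summing (9) from time $t$ and using $r_t\ge0$ gives $[\bar M]\le C[\tau]$. For $l\in J$ and $k\in S$, Step 4 gives

$$\langle w_l(t),B_k\rangle=\langle w_l(\infty),B_k\rangle-\varepsilon[b_l]+[M_l]+[\mu_{lk}]\le2[M_l].$$

It follows that $f_t(B_k)\le2a_*[\bar M]\le C[\tau]$ for all $k\in S$.

After step $t$, the quantity $M_j$ is constant. Hence $[M_j]\le\eta a_*(\gamma+C[\tau])$, whereas $[b_j]\ge[\tau]/2$. Using $\eta\le c$ and $\eta\gamma\le c/n$, we conclude that

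$$u_j(\infty)\ge\frac{c_1}n-2\zeta+\frac\varepsilon2[\tau]-C\eta(\gamma+[\tau])\ge\frac{c_1}{2n}>2\zeta .$$

By (6), the limiting neuron is active at every $B_k$ with $k\notin S$.

Finally, (6) and Step 4 give $u_j(\infty)\le\mu_{jk}(\infty)+2\zeta$ for every $k\in S$. Averaging over $S$ gives $u_j(\infty)\le M_j(\infty)/|S|+2\zeta\le C/n$. One more application of (6) proves (b). ∎
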